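# Convergence Rates and Loss of Uniqueness for Phase Retrieval and Phase Contrast Tomography without a Support Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness and stability results for single-distance phase retrieval usually assume that the object has a bounded support. We ask how much decay is really needed for a pure phase object whose intensity is recorded on the whole plane with $L^2$ noise. In the linearized model, phases in a ball of $W^{5,p}(\mathbb R^2)$ can be recovered at the rate $\delta^{(2-p)/(2+p)}$ for every $1\le p<2$. For the exact Fresnel model and a sufficiently small ball, we prove that this rate persists, and is optimal, for $1\le p\le 3/2$. For every $p>3/2$, uniqueness itself fails: there are two distinct phases, arbitrarily small in any given space $W^{m,p}$, with exactly the same intensity. The same uniqueness threshold holds for phase contrast tomography of weak nonabsorbing objects when the norms are taken on the projections.

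## 1. Introduction

In-line phase contrast imaging recovers the phase shift induced by a sample from a Fresnel diffraction pattern. Combined with tomography, it gives access to the refractive index [1]. The usual linearization is the contrast transfer function (CTF) model, whose multiplier vanishes at the origin and on infinitely many circles. Sixou [2] studied the regularization of this model. Keeping only the zero at the origin, he obtained the rate $\delta^{1/3}$ for the Tikhonov method, where $\delta$ is the noise level. Although his phases have a bounded support, the argument only needs them to be integrable. This raises two questions. How does the rate depend on the decay of the phase? Does the answer survive when the circles and the nonlinear terms are restored?

The closest results assume a compact support. Under this assumption, Maretzke [3] proved uniqueness for the nonlinear problem, and Maretzke and Hohage [4] proved Lipschitz stability for the linearized one. Yet nonlinear algorithms are also used without a support constraint [5]. Some decay is necessary, since periodic phase gratings are invisible at Talbot distances [6]. Nonuniqueness from finitely many planes is also known for square integrable waves [7], but these have neither a background nor a constant modulus. We are not aware of a previous determination of the decay needed for pure phase objects.

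In this work we find this threshold for weak, smooth objects and an unbounded detector. On a small ball of $W^{5,p}$ with $1\le p\le3/2$, the exact problem has the optimal rate $\delta^{(2-p)/(2+p)}$ (Theorem 3). For $p=1$ this is the exponent of [2]. For $p>3/2$ the exact intensity map is not injective on any ball around zero of any space $W^{m,p}$ (Theorem 4). Thus the rate does not deteriorate continuously. It equals $\delta^{1/7}$ at $p=3/2$, and beyond this value no method converges on the whole ball. The CTF model, which is injective on $L^2$, gives no sign of this transition.

The exponent $3/2$ is familiar from the planar Schrödinger operator. Potentials in $L^{3/2}$ have no embedded eigenvalues [8], whereas small potentials in $L^p$, $p>3/2$, can have some [9–11]. We borrow from this theory the interpolation method for resolvents [12], the absorption argument of [10], and the anisotropic envelope of [9–11]. Two further difficulties arise here. The estimates must be uniform over infinitely many circles. Moreover, the counterexample cannot be obtained by solving for a potential, because the equation is nonlocal and nonlinear and its quadratic term does not couple a wave to its own reflection. We use three different circles to overcome this.

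The paper is organized as follows. Section 2 describes the direct problem. The convergence rates are proved in Section 3, and the counterexample is constructed in Section 4. Section 5 treats tomography.

## 2. The Direct Problem

### 2.1. The Intensity Operator and Its Linearization

We write $\sigma(D)$ for the Fourier multiplier with symbol $\sigma(k)$, $k\in\mathbb R^2$, and set $\langle x\rangle=(1+|x|^2)^{1/2}$ and $e_\xi(x)=e^{i\xi\cdot x}$. The notation $\lesssim$ hides a constant.

Let $\lambda$ be the wavelength and $d$ the propagation distance. With $\sqrt{\lambda d}/2\pi$ as the unit of length, the Fresnel propagator is $U=U_\pi$, where $U_t=e^{it\Delta}$ and $U_t1=1$. A real phase $\varphi$ produces the intensity

$$I(\varphi)=|Ue^{i\varphi}|^2=1+2S\varphi+\mathcal R(\varphi),\qquad S=s(D),\quad s(k)=\sin\pi|k|^2. \tag{1}$$

The CTF model neglects the remainder

$$\mathcal R(\varphi)=2\operatorname{Re}U(e^{i\varphi}-1-i\varphi)+|U(e^{i\varphi}-1)|^2. \tag{2}$$

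### 2.2. The Structure of the Remainder

For a $2\times2$ array $\mathbf F$, put $\operatorname{div}^2\mathbf F=\sum\partial_i\partial_jF_{ij}$. The next identity is a form of the classical momentum balance for the Schrödinger equation.

**Proposition 1.** *Let $\varphi\in H^2(\mathbb R^2)$ be real, $V_t=U_te^{i\varphi}$, and $\Lambda_t(k)=|k|^{-2}\sin((\pi-t)|k|^2)$. Then $\mathcal R(\varphi)=\operatorname{div}^2\mathbf R(\varphi)$, where*

$$\mathbf R_{ij}(\varphi)=4\int_0^\pi\Lambda_t(D)\operatorname{Re}\big(\partial_i\overline{V_t}\,\partial_jV_t\big)\,dt. \tag{3}$$

*Proof.* By density we may assume that $\varphi$ is a Schwartz function. Differentiation gives

$$\partial_t|V|^2=-2\nabla\cdot\operatorname{Im}(\overline V\nabla V),\qquad \partial_t\operatorname{Im}(\overline V\partial_jV)=\tfrac12\partial_j\Delta|V|^2-2\sum_i\partial_i\operatorname{Re}(\partial_i\overline V\partial_jV).$$

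Hence $(\partial_t^2+\Delta^2)|V|^2=4\sum\partial_i\partial_j\operatorname{Re}(\partial_i\overline V\partial_jV)$. At $t=0$ we have $|V|^2=1$ and $\partial_t|V|^2=-2\Delta\varphi$. Duhamel's formula gives (3). □

Let $B$ and $\mathbf B$ be the symmetric bilinear forms of the quadratic parts of $\mathcal R$ and $\mathbf R$, extended to complex functions. Thus $B=\operatorname{div}^2\mathbf B$. By (2),

$$B(f,g)=\tfrac12(Uf\,U^{-1}g+U^{-1}f\,Ug)-\cos(\pi|D|^2)(fg).$$

Evaluating on exponentials, we obtain

$$B(f,e_\xi)=b_\xi(D)(e_\xi f),\qquad b_\xi(k)=2\sin(\pi\xi\cdot k)\,\sin\pi(|k|^2-\xi\cdot k). \tag{4}$$

### 2.3. Decomposition into Frequency Blocks

Choose $\chi\in C_c^\infty(|k|<1)$ with $\sum_{j\in\mathbb Z^2}\chi(k-j)=1$, and a real radial $\tilde\chi\in C_c^\infty(|k|<2)$ equal to $1$ on the unit disc. Put

$$\Box_j=\chi(D-j),\qquad \tilde\chi_j=\tilde\chi(\cdot-j),\qquad J=\langle j\rangle,\qquad \|f\|_{p,q}=\Big(\sum_j\|\Box_jf\|_p^q\Big)^{1/q}.$$

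These are the norms of modulation spaces [13, 14]. The inequalities of Bernstein, Hölder and Young give

$$\|f\|_{p_2,q}\lesssim\|f\|_{p_1,q}\ \ (p_1\le p_2),\qquad \|fg\|_{p_3,q}\lesssim\|f\|_{p_1,1}\|g\|_{p_2,q}\ \ \Big(\frac1{p_3}=\frac1{p_1}+\frac1{p_2}\Big). \tag{5}$$

We also have $\|f\|_{p,1}\lesssim\|f\|_{W^{3,p}}$. For $0\le t\le\pi$, the kernel of $U_t\tilde\chi_j(D)$ decays rapidly in $x-2tj$, uniformly in $j$. So $U_t$ is bounded for all these norms.

## 3. Convergence Rates for Phase Retrieval

### 3.1. A Uniform Estimate near the Zeros of the CTF

Fix $0\le h\in C_c^\infty(-2/3,2/3)$ with $\sum_{n\in\mathbb Z}h(t-n)=1$. For $\gamma>0$ and $t=|k|^2$, define $h_0(k)=h(t)$ and

$$E_\gamma=\sum_{n\ge1}\frac{h(t-n)\,(t-n)}{\sin(\pi t)\,(t-n+i\gamma)},\qquad \Pi_\gamma=\sum_{n\ge1}\frac{i\gamma\,h(t-n)}{t-n+i\gamma}.$$

Then $E_\gamma$ is a regularized inverse of $s$ away from the origin:

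$$1-h_0=\Pi_\gamma+E_\gamma s. \tag{6}$$

**Proposition 2.** *Let $\sigma$ be $\tilde\chi_jE_\gamma$ or $\gamma^{-1}\tilde\chi_j\Pi_\gamma$. Uniformly in $j$ and $\gamma>0$, the operator $\sigma(D)$ has norm*

- *$O(1)$ from $L^{6/5}$ to $L^6$;*
- *$O(\gamma^{-1/2})$ from $L^{6/5}$ to $L^2$ and from $L^2$ to $L^6$;*
- *$O(\gamma^{-1})$ on $L^2$.*

*Proof.* Let $g\in C_c^\infty(-2/3,2/3)$, $|c_n|\le1$, and let $\chi'$ be $\tilde\chi_j$ or its square. Consider the analytic family

$$\sigma_z(k)=\chi'(k)\sum_{n\ge1}c_n\,g(|k|^2-n)(|k|^2-n+i\gamma)^z.$$

For $\operatorname{Re}z=0$ it is bounded by $Ce^{\pi|z|}$.

Let $\operatorname{Re}z=-3/2$. Only $O(J)$ terms are nonzero, and they satisfy $\sqrt n\asymp J$. Up to a bounded factor, the kernel of one term at $x$ is

$$\int_{\mathbb R}(\tau+i\gamma)^zG(\tau)\,d\tau,\qquad G(\tau)=g(\tau)\int_{S^1}\chi'(\sqrt{n+\tau}\,\omega)\,e^{i\sqrt{n+\tau}\,\omega\cdot x}\,d\omega.$$

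The amplitude has bounded variation on $S^1$ and is supported in an arc of length $O(1/J)$. Van der Corput's lemma [15] therefore gives

$$|G|\lesssim A,\qquad |G'|\lesssim A(1+|x|/J),\qquad A=\min\big(J^{-1},(J|x|)^{-1/2}\big).$$

Since $\int_{\mathbb R}(\tau+i\gamma)^zd\tau=0$, we may subtract $G(0)$ from $G$. The term is then bounded by

$$Ce^{\pi|z|}A\int_{\mathbb R}|\tau|^{-3/2}\min\big(1,(1+|x|/J)|\tau|\big)\,d\tau\lesssim e^{\pi|z|}A(1+|x|/J)^{1/2}\lesssim e^{\pi|z|}J^{-1}.$$

Summing over $n$, the kernel of $\sigma_z$ is $O(e^{\pi|z|})$. By Stein's interpolation theorem, $\sigma_{-1}(D)$ is uniformly bounded from $L^{6/5}$ to $L^6$. This proves the first assertion.

Next,

$$|\sigma|^2\lesssim-\gamma^{-1}\operatorname{Im}\Big(\tilde\chi_j^2\sum_{n\ge1}\frac{h(t-n)}{t-n+i\gamma}\Big).$$

By Plancherel's theorem and the bound just proved, $\|\sigma(D)f\|_2^2\lesssim\gamma^{-1}\|f\|_{6/5}^2$. The estimate from $L^2$ to $L^6$ follows by duality. The last assertion is immediate. □

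### 3.2. The Optimal Rate

**Theorem 3.** *Let $1\le p\le3/2$ and $\kappa=(2-p)/(2+p)$. There are $M_0,C>0$ such that any real phases with $\|\varphi_i\|_{W^{5,p}}\le M\le M_0$ satisfy*

$$\|\varphi_1-\varphi_2\|_{H^{1/2}}\le CM^{1-\kappa}\|I(\varphi_1)-I(\varphi_2)\|_2^\kappa. \tag{7}$$

*The exponent cannot be increased, even if the left side is replaced by the $L^2$ norm. With $I$ replaced by the CTF operator $2S$, inequality (7) holds for all $1\le p<2$ and all $M$.*

Suppose that the true phase lies in this ball and that $I^\delta$ differs from its intensity by at most $\delta$ in $L^2$. By (7), every phase in the ball that fits $I^\delta$ within $\delta$ has error $O(\delta^\kappa)$. No method has a better worst-case order.

*Proof.* Put $\phi=\varphi_1-\varphi_2$ and $g=I(\varphi_1)-I(\varphi_2)$. Let $H$ and $\mathbf H$ be the corresponding differences of $\mathcal R$ and $\mathbf R$, so that $2S\phi=g-H$. Define

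$$\nu=\frac1p-\frac12,\qquad \nu_0=\min\Big(\nu,\frac13\Big),\qquad \frac1{p_0}=\frac12+\nu_0,\qquad \frac1q=\frac13-\nu_0,\qquad Y=\|\phi\|_{q,2}.$$

Then $p_0\ge p$, $1/p_0+1/q=5/6$, and $Y<\infty$. The assumption $p\le3/2$ means that $\nu\ge1/6$, or equivalently that $q\ge6$.

*The nonlinear term.* Let $T_i=e^{i\varphi_i}$. We have $T_1-T_2=i\phi(1+v)$, where $v=\int_0^1(e^{i(\varphi_2+\tau\phi)}-1)\,d\tau$. Since $W^{5,p}$ is an algebra, $v$ and $T_i-1$ have norm $O(M)$ in it. By (5), $\|T_1-T_2\|_{q,2}\lesssim Y$. Moreover,

$$H=2\operatorname{Re}U(i\phi v)+\operatorname{Re}\big[\,\overline{U(T_1+T_2-2)}\;U(T_1-T_2)\big].$$

In the difference of the integrands of (3), we move the derivative off $U_t(T_1-T_2)$ by the product rule. The other factor then carries at most two derivatives. So (5) gives

$$\|H\|_{6/5,2}+\|\tilde\chi(D)\mathbf H\|_{6/5}\lesssim MY. \tag{8}$$

If $\|g\|_2>M$, then (7) is trivial. Otherwise, take any $\delta>0$ with $\|g\|_2\le\delta\le M$, and define $\gamma\le1$ by $\delta=M\gamma^{1+\nu}$.

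*The origin.* With $\zeta=\tilde\chi(k/\sqrt\gamma)$, write

$$h_0(D)\phi=(\zeta h_0)(D)\phi+\frac{(1-\zeta)h_0}{2s}(D)\,(g-\operatorname{div}^2\mathbf H).$$

The symbols $(1-\zeta)h_0k_ik_j/s$ satisfy Mikhlin's condition uniformly in $\gamma$. We use Bernstein's inequality for the first term, the Hausdorff–Young inequality for $g$, and (8) for $\mathbf H$. For $2\le q_1\le\infty$ this gives

$$\|h_0(D)\phi\|_{q_1}\lesssim M\gamma^{1/p-1/q_1}+\gamma^{-1/2-1/q_1}\delta+MY\lesssim M\gamma^{\nu+1/2-1/q_1}+MY. \tag{9}$$

*The circles.* By (6), the function $\phi_1=(1-h_0(D))\phi$ satisfies, for every $\gamma'>0$,

$$\phi_1=\Pi_{\gamma'}(D)\phi+\tfrac12E_{\gamma'}(D)(g-H). \tag{10}$$

Interpolation in Proposition 2 shows that $(\tilde\chi_j\Pi_{\gamma'})(D)$ has norm $O(\gamma'^{\,3\nu_0/2})$ from $L^{p_0}$ to $L^2$, and $O(\gamma'^{\,1/2+3\nu_0/2})$ from $L^{p_0}$ to $L^6$. Note that $3\nu_0/2\ge\nu$. Taking $\gamma'=\gamma$ and using $q\ge6$, we obtain

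$$\|\phi_1\|_{q,2}\lesssim\|\phi_1\|_{6,2}\lesssim M\gamma^{1/2+\nu}+\gamma^{-1/2}\delta+MY.$$

Add (9) with $q_1=q$. If $M_0$ is small, the terms $MY$ are absorbed, and

$$Y\lesssim M\gamma^{\nu+\nu_0+1/6}. \tag{11}$$

Now apply (10) on block $j$ with $\gamma'=J\gamma_1$, where $\gamma_1>0$ is still free:

$$J^{1/2}\|\Box_j\phi_1\|_2\lesssim J\gamma_1^{3\nu_0/2}\|\Box_j\phi\|_p+\gamma_1^{-1}\|\Box_jg\|_2+\gamma_1^{-1/2}\|\Box_jH\|_{6/5}. \tag{12}$$

Choose $\gamma_1=\gamma^{2\nu_0+1/3}\ge\gamma$. Since $\nu\ge1/6$, we have $\nu_0(3\nu_0+1/2)\ge\nu$. By (8) and (11), each term on the right of (12) has $\ell^2$ norm $O(M\gamma^\nu)$. Together with (9) for $q_1=2$, this yields

$$\|\phi\|_{H^{1/2}}\lesssim M\gamma^\nu=M^{1-\kappa}\delta^\kappa.$$

Letting $\delta$ decrease to $\|g\|_2$ proves (7).

For the CTF operator, $H$ and $\mathbf H$ are absent. It then suffices to use (9) with $q_1=2$ and (12) with $\gamma_1=\gamma$, which is possible for every $p<2$.

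*Optimality.* For $L\ge1$, take $\varphi=cML^{-2/p}\tilde\chi(x/L)$, with $c$ small enough that $\varphi$ lies in the ball. Then $\|\varphi\|_2\asymp ML^{1-2/p}$. Since $Ue^{i\varphi}$ is bounded,

$$\|I(\varphi)-I(0)\|_2\lesssim\|(U-1)e^{i\varphi}\|_2\le\pi\|\Delta e^{i\varphi}\|_2\lesssim ML^{-1-2/p}.$$

The ratio of the two exponents is $\kappa$. □

## 4. Loss of Uniqueness for Phase Retrieval

**Theorem 4.** *Let $p>3/2$, $m\ge2$ and $M>0$. There are distinct real phases $\varphi_+,\varphi_-\in C^m(\mathbb R^2)$, even in $x_2$, such that*

$$\|\varphi_\pm\|_{W^{m,p}}\le M,\qquad I(\varphi_+)=I(\varphi_-).$$

*They satisfy $|\partial^\alpha\varphi_\pm(x)|\le C(1+|x_1|+|x_2|^{3/2})^{-1}$ for $|\alpha|\le m$.*

We write $\varphi_\pm=\psi\pm\phi$ and solve

$$\mathcal N(\psi,\phi):=\tfrac14\big(I(\psi+\phi)-I(\psi-\phi)\big)=0.$$

To second order, $\mathcal N=S\phi+B(\psi,\phi)$. We take for $\phi$ a sum of waves on the zero set of $s$ with decaying envelopes, and use $\psi$ to cancel the error caused by the envelopes. A single wave is not suitable, because $b_\xi(\pm\xi)=0$ when $|\xi|^2$ is an integer. We first solve the problem with constant envelopes, then construct an approximate solution, and finally correct it.

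### 4.1. Preliminaries

Fix an integer $n_0\ge2$ such that $\mu=n_0/(2n_0-1)$ satisfies $1+\mu<p$. Put $\vartheta=1-\mu$ and $2\varepsilon=\mu-\vartheta$. Then $0<2\varepsilon\le\vartheta<1/2<\mu\le2/3$. For a large parameter $N$, let

$$W=(N^{2n_0}+x_1^{2n_0}+x_2^{4n_0-2})^{1/(2n_0)}\asymp N+|x_1|+|x_2|^{1/\mu},\qquad r=(N^2+|x|^2)^{1/2}.$$

**All constants in this section are independent of $N$.** We have

$$r\lesssim W\lesssim r^2,\qquad W(x)\lesssim\langle x-y\rangle^2W(y),\qquad |\partial^\alpha W^{-u}|\lesssim W^{-u-\alpha_1-\mu\alpha_2}. \tag{13}$$

Also $W^{-1}\in L^2$, and $\|W^{-1}\|_p\to0$ as $N\to\infty$.

**Definition 5.** The class $\Sigma^u$ consists of the smooth functions with $|\partial^\alpha f|\le C_\alpha W^{-u}$ for all $\alpha$. A linear operator $Z$ belongs to $\Psi^u$ if, for every $n$, there is an $L$ with the following property. For every positive weight with $\omega(x)\le C_0\langle x-y\rangle^n\omega(y)$ and every integer $l\ge0$,

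$$\sum_{|\alpha|\le l}\|\omega W^u\partial^\alpha Zf\|_2\le C(n,l,C_0)\sum_{|\alpha|\le l+L}\|\omega\,\partial^\alpha f\|_2.$$

It is important that the loss $L$ does not depend on $l$. Orders add under composition, and multiplication by an element of $\Sigma^u$ belongs to $\Psi^u$. The weights $W^v\langle x-x_0\rangle^{-2}$ and Sobolev's inequality show that $\Psi^u$ maps $\Sigma^v$ into $\Sigma^{u+v}$.

Let $\mathcal O$ be the algebra of smooth symbols whose derivatives each grow at most polynomially. Let $\mathfrak A$ be the algebra of finite sums of operators $e_\xi\sigma(D)$ with $\sigma\in\mathcal O$. For $P\in\mathfrak A$,

$$P\in\Psi^0,\qquad [P,W^{-u}]\in\Psi^{u+\mu}. \tag{14}$$

Indeed, $\sigma(D)$ is a power of $1-\Delta$ composed with a convolution whose kernel has any prescribed polynomial decay. For the commutator, use (13) and its consequence

$$|\partial^\alpha W^{-u}(x)-\partial^\alpha W^{-u}(y)|\le C_\alpha W(x)^{-u-\mu}\langle x-y\rangle^{2|u|+3}.$$

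These statements hold uniformly for $U_t$ and $\Lambda_t(D)$, $0\le t\le\pi$. Applying them to (3), we find, for real $\varphi\in\Sigma^1$,

$$\mathbf R(\varphi)-\mathbf B(\varphi,\varphi)\in\Sigma^3,\qquad \mathbf R'(\varphi)\in\Psi^1,\qquad \mathbf R'(\varphi)-2\mathbf B(\varphi,\cdot)\in\Psi^2. \tag{15}$$

Likewise, if $\rho$ is a finite sum of exponentials $e_\xi$ and $P\in\mathfrak A$, commuting $W^{-u}$ from one argument to the other gives

$$\mathbf B\big(P(W^v\,\cdot),W^{-u}\rho\big)-\mathbf B\big(P(W^{v-u}\,\cdot),\rho\big)\in\Psi^{u-v+\mu}. \tag{16}$$

### 4.2. The Problem with Constant Envelopes

We identify a real number $a$ with the frequency $(a,0)$. Set

$$\mathcal K_0=\{\pm\sqrt2,\pm\sqrt3,\pm\sqrt5\},\qquad \mathcal K_1=\{(\pm c_1,\pm c_2)\},\qquad c_2=2^{-1/3},\quad c_1=\sqrt{1-c_2^2}.$$

All ten frequencies are zeros of $s$. For $i=0,1$, let $\rho_i=\sum_{\xi\in\mathcal K_i}e_\xi$ and $B_i=B(\cdot,\rho_i)$. By (4), $B_i\in\mathfrak A$.

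**Proposition 6.** *(i) There are $P,Q\in\mathfrak A$ with $B_0P+SQ=\partial_1^2$.*

*(ii) For each $i,j\in\{1,2\}$ there are $P_0^{ij},P_1^{ij},Q_0^{ij},Q_1^{ij}\in\mathfrak A$ with*

$$B_0P_0^{ij}+B_1P_1^{ij}+SQ_0^{ij}=\partial_i\partial_j,\qquad B_0P_1^{ij}+SQ_1^{ij}=0. \tag{17}$$

*Proof.* We use Liouville's inequality in the following form. A nonzero algebraic number of bounded degree and denominator, whose conjugates are at most $A\ge2$ in modulus, has modulus at least $cA^{-C}$. This holds because the norm of a nonzero algebraic integer is at least $1$ in modulus.

*(i)* Write $t=k_1$. Let $\mathcal J=B_0\mathfrak A+S\mathfrak A$, and let $\mathcal I$ be the set of $\sigma\in\mathcal O$ with $\sigma(D)\in\mathcal J$. This is an ideal of $\mathcal O$ containing $s$. If $\sigma\in\mathcal I$, then $e_\xi\sigma(D+\xi)=\sigma(D)e_\xi\in\mathcal J$. For $a\in\mathcal K_0$,

$$B_0e_{-a}g(D)=\sum_{a'\in\mathcal K_0}e_{a'-a}\,b_{a'}(D+a'-a)g(D).$$

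We choose $g$ so that every term with $a'\ne a$ lies in $\mathcal J$. This shows that

$$\sigma\in\mathcal I\quad\Longrightarrow\quad b_a(k)\prod_{a'\ne a}\sigma(k+a'-a)\in\mathcal I. \tag{18}$$

Modulo $s$, the function $\cos\pi|k|^2$ has square $1$. For real $u$, again modulo $s$,

$$\begin{aligned}s(k+u)&\equiv\cos(\pi|k|^2)\,\sin\pi\big((t+u)^2-t^2\big),\\ b_a(k+u)&\equiv2\cos(\pi|k|^2)\,\sin\big(\pi a(t+u)\big)\,\sin\pi\big((t+u)^2-t^2-a(t+u)\big).\end{aligned} \tag{19}$$

Thus (18) with $\sigma=s$ shows that $\mathcal I$ contains

$$f_a(t)=\sin^2(\pi at)\prod_{a'\ne a}\sin\big(2\pi(t-a)(a'-a)\big).$$

A zero of $f_a$ belongs to $\mathbb Qa$, or to $a+\mathbb Q(a+a')$ for some $a'\ne\pm a$. In the basis $\sqrt2,\sqrt3,\sqrt5$ it has at most two nonzero coordinates. These coordinates have bounded denominators and size $O(\langle t\rangle)$. If $t$ is a common zero of all the $f_a$, choose $a$ whose coordinate in $t$ vanishes. It follows that $t=0$ or $t\in\mathcal K_0$.

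By Liouville's inequality, distinct zeros of these functions near $t$ are at distance at least $c\langle t\rangle^{-7}$. If all $|f_a(t)|$ were smaller than a sufficiently high negative power of $\langle t\rangle$, then $t$ would be very close to a zero of each $f_a$, and these zeros would coincide. Hence

$$\sum_af_a(t)^2\ge c\langle t\rangle^{-C}\qquad(|t|\ge3). \tag{20}$$

We next remove the possible common zero $t=-a_1$, where $a_1\in\mathcal K_0$. Choose $a_2,a_3\in\mathcal K_0$ so that $|a_1|,|a_2|,|a_3|$ are distinct. Put $A_i=a_1+a_2+a_3-a_i$ and

$$P=\sum_{i=1}^3e_{a_1-A_i}\,g_i(D).$$

The term of $B_0P$ indexed by $i$ and $a'\in\mathcal K_0$ has frequency shift $u=a_1-A_i+a'$. When $\{i,j,l\}=\{1,2,3\}$ and $a'=a_l$, this shift is $a_1-a_j$. These six terms add up to $\sum_je_{a_1-a_j}(\mathsf Mg)_j(D)$, where

$$\mathsf M_{ji}(k)=b_{a_l}(k+a_1-a_j),\qquad \mathsf M_{jj}=0.$$

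Let $\varpi$ be the product of $s(k+u)$ over the remaining terms. Take for $g$ the first column of the adjugate of $\mathsf M$, multiplied by $\varpi$. The remaining terms then lie in $S\mathfrak A$, so $\varpi\det\mathsf M\in\mathcal I$. By (19), we obtain a real entire function of $t$ in $\mathcal I$, which is a finite sum of exponentials.

This function does not vanish at $t=-a_1$. There, after removal of the cosine factor, $\mathsf M_{ji}$ becomes

$$-2(-1)^{a_j^2-a_1^2}\sin^2(\pi a_ja_l).$$

The sign depends only on the row, and the nonzero squared sine only on the column. The determinant is therefore a nonzero multiple of that of the $3\times3$ matrix with zero diagonal and all other entries $1$, which is $2$. In each factor of $\varpi$, the number $t+u=a'-A_i$ has at least two nonzero coordinates. Its square is irrational, so the factor is nonzero.

Let $w(t)\in\mathcal I$ be the sum of the squares of all the functions constructed. It is analytic, positive for $t\ne0$, and satisfies the lower bound (20). So $t^L/w\in\mathcal O$ for some $L$, and $t^L\in\mathcal I$. Apply (18) with $\sigma=t^L$. By (19), we get an element $t^2v(t)\in\mathcal I$ with $v\in\mathcal O$ and $v(0)\ne0$. Choose a polynomial $v_1$ such that $1-vv_1$ vanishes to order $L$ at $0$. Then

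$$t^2=t^2vv_1+t^2(1-vv_1)\in\mathcal I,$$

which proves (i).

*(ii)* Let $\mathcal I'$ consist of the symbols $\sigma\in\mathcal O$ such that $\sigma(D)\in\mathcal J+B_1P_1$ for some $P_1\in\mathfrak A$ with $B_0P_1\in S\mathfrak A$. This is an ideal containing $\mathcal I$. We must show that it contains every $k_ik_j$.

Put $\xi=(c_1,c_2)$ and $P_1=e_{-\xi}g(D)$, where

$$g(k)=(t-2c_1)^2\,s\big(k-(0,2c_2)\big)\prod_{a\in\mathcal K_0}s(k-\xi+a).$$

The last product ensures that $B_0P_1\in S\mathfrak A$. The first two factors place the three shifted terms of $B_1P_1$ in $\mathcal J$, since $t^2,s\in\mathcal I$. The unshifted term is $(b_\xi g)(D)$. Reducing modulo $s$, we find that $f=\sin^2(\pi\xi\cdot k)\,g\in\mathcal I'$.

The common zeros of $t$ and $s$ are the points $(0,y)$ with $y^2\in\mathbb Z$. At such a point, the arguments of the sines in $g$, divided by $\pi$, are

$$y^2-4c_2y+4c_2^2,\qquad y^2+1+a^2-2(c_2y+ac_1).$$

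These numbers are irrational, and so is $\xi\cdot k=c_2y$ when $y\ne0$. Otherwise $c_2$ would satisfy a nontrivial equation of degree at most two over $\mathbb Q(y)$, whereas its degree over this field is three. For the second number, isolating $ac_1$ and squaring gives such an equation, with leading coefficient $a^2+y^2$.

Thus $g(0)\ne0$, and Liouville's inequality gives $|f(0,y)|\ge c\langle y\rangle^{-C}$ for $y\ne0$. Since $\nabla f$ grows polynomially, $t^4+s^2+f^2$ is bounded below by a negative power of $\langle k\rangle$ outside any neighbourhood of the origin. So $\mathcal I'$ contains every element of $\mathcal O$ that vanishes near the origin.

Near the origin, each of $t^2,s,f$ is a smooth combination of $k_1^2,k_1k_2,k_2^2$. Their quadratic parts are nonzero multiples of $k_1^2$, $|k|^2$ and $(\xi\cdot k)^2$, which are independent. The corresponding $3\times3$ matrix is thus invertible near the origin. Combining the two regions with a cutoff gives $k_ik_j\in\mathcal I'$. □

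### 4.3. An Approximate Solution

Put

$$\phi_*=W^{-1}\rho_0+W^{-1-\vartheta}\rho_1.$$

We call $(\psi,\phi)$ *admissible* if both functions are real and even in $x_2$, with $\psi\in\Sigma^1$ and $\phi-\phi_*\in\Sigma^2$. By (15), the derivative of $\mathcal N$ at such a pair is

$$\mathcal L(\psi',\phi')=S\phi'+B(\psi',\phi_*)+\operatorname{div}^2(\mathbf Z_2\psi'+\mathbf Z_1\phi'),\qquad \mathbf Z_i\in\Psi^i.$$

With the operators of (17), define

$$\mathcal P\mathbf F=\sum_{i,j}P_0^{ij}(WF_{ij})+P_1^{ij}(W^{1+\vartheta}F_{ij}),\qquad \mathcal Q\mathbf F=\sum_{i,j}Q_0^{ij}F_{ij}+Q_1^{ij}(W^\vartheta F_{ij}).$$

Then $\mathcal P\in\Psi^{-1-\vartheta}$ and $\mathcal Q\in\Psi^{-\vartheta}$. We claim that

$$\mathcal L(\mathcal P\mathbf F,\mathcal Q\mathbf F)=\operatorname{div}^2(\mathbf F+\mathbf Z\mathbf F),\qquad \mathbf Z\in\Psi^{2\varepsilon}. \tag{21}$$

To see this, move the envelopes by (16). The terms in $W^\vartheta F_{ij}$ cancel by the second identity in (17), and the first identity produces $\operatorname{div}^2\mathbf F$. The commutators have order at least $\mu-\vartheta=2\varepsilon$. The interaction of $P_0^{ij}$ with $\rho_1$ has order $\vartheta\ge2\varepsilon$. Finally, $\mathbf Z_2\mathcal P$ and $\mathbf Z_1\mathcal Q$ have order $1-\vartheta\ge2\varepsilon$.

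The operators $\mathcal L$, $S$, $B_i$ and $\operatorname{div}^2$ commute with complex conjugation and with the reflection $x_2\mapsto-x_2$. On arrays, the reflection also changes the sign of the off-diagonal entries. By averaging over this group of order four, we may assume that $P,Q,\mathcal P,\mathcal Q,\mathbf Z$ commute with it. All arrays below are taken invariant under this group.

**Proposition 7.** *There is an admissible pair such that $\mathcal N(\psi,\phi)=\operatorname{div}^2\mathbf F_0$ with $\mathbf F_0\in\Sigma^{14}$.*

*Proof.* Let $u_\xi=1$ on $\mathcal K_0$ and $u_\xi=1+\vartheta$ on $\mathcal K_1$. Put

$$\phi_0=-\partial_1^2\sum_{\xi\in\mathcal K_0\cup\mathcal K_1}\xi_1^{-2}W^{-u_\xi}e_\xi.$$

By (13), $\phi_0-\phi_*\in\Sigma^2$. Moreover,

$$(\Delta+|\xi|^2)(W^{-u_\xi}e_\xi)=e_\xi(2i\xi\cdot\nabla+\Delta)W^{-u_\xi}\in\Sigma^2.$$

For $\mathcal K_0$ this uses $\xi_2=0$ and $2\mu>1$. For $\mathcal K_1$ it uses $\vartheta+\mu=1$. Since $s(k)/(|k|^2-|\xi|^2)\in\mathcal O$, we get $S\phi_0=\partial_1^2G$ with $G\in\Sigma^2$.

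With $P,Q$ from Proposition 6(i), the pair $(-P(WG),\,\phi_0-QG)$ is admissible. By (15) and (16), its image under $\mathcal N$ belongs to $\operatorname{div}^2\Sigma^{2+\vartheta}$.

Suppose now that an admissible pair has image $\operatorname{div}^2\mathbf F$, with $\mathbf F\in\Sigma^u$ and $u\ge2+\vartheta$. Subtract $(\mathcal P\mathbf F,\mathcal Q\mathbf F)\in\Sigma^1\times\Sigma^2$. The segment joining the old pair to the new one consists of admissible pairs, with uniform bounds. Integrating (21) along it shows that the new image belongs to $\operatorname{div}^2\Sigma^{u+2\varepsilon}$. Finitely many steps reach $u\ge14$. □

We fix this pair, together with its operators $\mathcal L$ and $\mathbf Z$, and put $T_\pm=e^{i(\psi\pm\phi)}$.

### 4.4. A Filter That Compensates for the Loss of Derivatives

The operator $\mathbf Z$ gains decay but loses derivatives, so (21) cannot be inverted directly. We shall apply it only to the part of the error that lies very near the zeros of $s$, and divide the rest by $s$. This is a smooth version of the quasiparticle filter [16], with a threshold that decreases with the frequency.

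Let $K$ be a large integer, to be fixed below. Let $\zeta\in C_c^\infty(-1/2,1/2)$ be real, even, and equal to $1$ near $0$. Define the multipliers

$$\Theta(k)=\sum_{n\ge0}\zeta\big((1+n)^{(K-1)/2}(|k|^2-n)\big),\qquad E=\frac{1-\Theta}{s}.$$

We use the same letters for the corresponding operators. Put $\beta=\frac12+\frac1{4K}$ and

$$w_j=(r+J)^\beta(r+J^K)^{10},\qquad \|f\|_{X_c}^2=\sum_j\|r^{-c}w_j\Box_jf\|_2^2,\qquad X=X_0.$$

Constants may now depend on $K$. We need four properties of these spaces.

(a) The operators $U_t$, $0\le t\le\pi$, are uniformly bounded on $X$. This follows from the kernel bound of Section 2.3, since $w_j(x)\lesssim w_j(y)(1+|x-y|/J)^{11}$.

(b) Multiplication by an element of $\Sigma^0$ is bounded on $X_c$, and multiplication by an element of $\Sigma^1$ maps $X_1$ into $X$. Indeed, the interaction between blocks $j$ and $j'$ decays rapidly in $j-j'$, while the ratio of their weights grows at most polynomially.

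(c) Since $r^{-4}w_j\ge r^6J^{K/2}$, Bernstein's inequality gives

$$\sum_j\big(\|r^6\partial^\alpha\Box_jf\|_2+\|r^6\partial^\alpha\Box_jf\|_\infty\big)\lesssim\|f\|_{X_4}\qquad(|\alpha|\le K/2-2).$$

(d) We have $\|fg\|_X\lesssim\|f\|_{X_4}\|g\|_{X_4}$. To see this, use $w_{j+j'}\lesssim w_j+w_{j'}$, estimate the factor of lower frequency by (c), and apply Young's inequality to the sum over blocks.

**Proposition 8.** *For fixed $K$ and large $N$,*

$$\|Ef\|_{X_1}\lesssim N^{-1/(2K)}\|f\|_X,\qquad \sum_j\|J^{-1}(r+J^K)^{\beta+10}\Box_j\Theta f\|_2^2\lesssim\|f\|_X^2. \tag{22}$$

*Proof.* Fix $j$, and put $\ell=J^K$ and $\gamma=J/\ell$. Both $\sigma=\tilde\chi_j\Theta$ and $\sigma=\gamma\tilde\chi_jE$ satisfy

$$|\partial^\alpha\sigma|\lesssim\ell^{|\alpha|}(1+|s|/\gamma)^{-1}. \tag{23}$$

We first prove two estimates for $J\ge10$, by the trace method of the limiting absorption principle [17]. Let $\chi'$ be a fixed cutoff supported in $|k|<3$, and put $G^\sharp(t,\omega)=(\chi'(\cdot-j)\widehat G)(\sqrt t\,\omega)$. Since $\partial_t=(2|k|)^{-1}\partial_{|k|}$, interpolation between the orders $0$ and $1$ gives

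$$\|G^\sharp\|_{H^\beta(\mathbb R;L^2(S^1))}\lesssim\|\langle x/J\rangle^\beta G\|_2.$$

By Sobolev's embedding, the $C^{\beta-1/2}$ norms of $G^\sharp$ on the intervals $[n-1,n+1]$ are square summable, with the same bound. Integrating in $t$, we obtain

$$\|(1+|s|/\gamma)^{-1}\widehat G\|_{L^2(|k-j|<2)}\lesssim\gamma^{1/2}\|\langle x/J\rangle^\beta G\|_2. \tag{24}$$

As a function of $t=|k|^2$ on $|t-n|<1/2$, $n\ge1$, the symbol $E$ is odd about $n$ and is $O(|t-n|^{-1})$. Its integral against a Hölder function is therefore bounded by the Hölder norm. Apply this to the $L^2(S^1)$ scalar product of two functions $G^\sharp$, and sum over $n$. By duality,

$$\|\langle x/J\rangle^{-\beta}(\tilde\chi_j^2E)(D)G\|_2\lesssim\|\langle x/J\rangle^\beta G\|_2. \tag{25}$$

Now let $G=\Box_jf$. We have $\|\langle x/J\rangle^\beta G\|_2\lesssim J^{-\beta}\ell^{-10}\|w_jG\|_2$. We claim that

$$\|(r+\ell)^{\beta+10}\sigma(D)G\|_2\lesssim J^{1/4}\|w_jG\|_2. \tag{26}$$

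By (23), Leibniz's rule and interpolation, $\sigma(D)$ is bounded for the weight $(r+\ell)^{\beta+10}$. This weight is $O(w_j)$ on $\{r>\ell\}$, which settles the part $G1_{r>\ell}$.

The set $\{r\le\ell\}$ is empty unless $\ell\ge N$, and then $J\ge N^{1/K}\ge10$. In this case, (23) and (24) give

$$\|x^\alpha\sigma(D)(G1_{r\le\ell})\|_2\lesssim\ell^{|\alpha|}\gamma^{1/2}\|\langle x/J\rangle^\beta G\|_2.$$

This part thus contributes the factor $\ell^\beta\gamma^{1/2}J^{-\beta}=(\ell/J)^{\beta-1/2}\le J^{1/4}$. This proves (26), and with it the second estimate in (22).

For the first estimate, we compare $r^{-1}w_jEG$ with $\|w_jG\|_2$ in two regions. On $\{r>\ell\}$, (26) gives the factor

$$\frac{J^{1/4}}{\gamma\max(N,\ell)}\le N^{-3/(4K)}.$$

On $\{r\le\ell\}$, (25) gives the factor

$$\sup_{N\le r\le\ell}r^{-1}(1+r/J)^{2\beta}\lesssim N^{-1}+J^{-1/2}\lesssim N^{-1/(2K)}.$$

Squaring and summing over $j$ completes the proof. □

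We can now choose $K$. Suppose that $Z\in\Psi^u$ and $W^{-u}\le Ar^{c-\varepsilon}$. We have $w_j\lesssim J(r^{\beta+10}+r^\beta J^{10K})$. Apply Definition 5 with the weights $r^{\beta+10-\varepsilon}$ and $r^{\beta-\varepsilon}$, for which one can take $n=11$. We obtain

$$\|Zf\|_{X_c}^2\lesssim A^2\sum_j\|J^{L'}(r^{\beta+10-\varepsilon}+r^{\beta-\varepsilon}J^{10K})\Box_jf\|_2^2,$$

where $L'$ does not depend on $K$. The weight on the right is at most $2J^{L'-K\varepsilon}(r+J^K)^{\beta+10}$. If $K\varepsilon\ge L'+1$, then (22) shows that $Z\Theta$ maps $X$ into $X_c$ with norm $O(A)$.

We apply this to $(1-\Delta)\mathbf Z$, with $c=0$ and $A=CN^{-\varepsilon}$. We also apply it, with $c=4$, to $\mathcal P\pm\mathcal Q$ and $U_tT_\pm(\mathcal P\pm\mathcal Q)$; this is possible because $W^{1+\vartheta}\lesssim r^3$. None of these operators depends on $K$. We fix $K\ge2m+4$ large enough for all of them.

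### 4.5. The Exact Solution

*Proof of Theorem 4.* Let $\mathbf X$ be the Banach space of invariant arrays with norm $\|\mathbf F\|=\|(1-\Delta)\mathbf F\|_X$. By Proposition 7, $\|\mathbf F_0\|\lesssim\|r^{-3}\|_2\to0$ as $N\to\infty$. For $\mathbf F\in\mathbf X$ with $\|\mathbf F\|\le1$, put

$$F=\operatorname{div}^2\mathbf F,\qquad \psi'=\mathcal P\Theta\mathbf F,\qquad \phi'=\mathcal Q\Theta\mathbf F+EF,\qquad f_\pm=\psi'\pm\phi'.$$

Since $SE=1-\Theta$, formula (21) gives

$$\mathcal N(\psi+\psi',\phi+\phi')=\operatorname{div}^2(\mathbf F_0+\mathbf F+\mathbf Z\Theta\mathbf F)+H_1+H_2. \tag{27}$$

Here $H_1=\frac14\sum_\pm\mathcal R'(\psi\pm\phi)EF$, and $H_2$ is the second-order Taylor remainder of $\mathcal N$. By Proposition 1, $H_i=\operatorname{div}^2\mathbf H_i$, where $\mathbf H_i$ is the same expression formed with $\mathbf R$. We also have $H_i=\operatorname{div}^2\widetilde{\mathbf H}_i$, with

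$$\widetilde{\mathbf H}_i=\tilde\chi(D)\mathbf H_i+\Delta^{-1}(1-\tilde\chi(D))H_i\,\mathrm{Id},\qquad \|\widetilde{\mathbf H}_i\|\lesssim\|H_i\|_X+\|\tilde\chi(D)\mathbf H_i\|_X.$$

We estimate the three error terms in (27). By the choice of $K$,

$$\|\mathbf Z\Theta\mathbf F\|\lesssim N^{-\varepsilon}\|\mathbf F\|.$$

*The term $H_1$.* Write $T$ for $T_\pm$. The operators $E$ and $U_t$ commute, and $U_t(TEF)=EU_tF+U_t((T-1)EF)$. So (a), (b) and (22) give

$$\|U_tEF\|_{X_1}+\|U_t(TEF)\|_{X_1}\lesssim N^{-1/(2K)}\|\mathbf F\|. \tag{28}$$

Moreover,

$$\mathcal R'(\psi\pm\phi)f=2\operatorname{Re}\big[\,\overline{UT}\;U(i(T-1)f)+\overline{U(T-1)}\;iUf\big].$$

Since $T-1$ and $U(T-1)$ belong to $\Sigma^1$, we get $\|H_1\|_X\lesssim N^{-1/(2K)}\|\mathbf F\|$.

The integrand of $\mathbf H_1$ consists of products of $\partial_iU_tT\in\Sigma^1$ with $\partial_jU_t(iTEF)$, up to complex conjugation. By the product rule, (b) and (28), these are sums of elements of $X$ and of their first derivatives, with the same bound. The cutoff $\tilde\chi(D)$ absorbs the derivatives. Thus

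$$\|\widetilde{\mathbf H}_1\|\lesssim N^{-1/(2K)}\|\mathbf F\|.$$

*The term $H_2$.* Write $f$ for $f_\pm$. By (28) and the choice of $K$,

$$\|f\|_{X_4}+\|U_t(Tf)\|_{X_4}\lesssim\|\mathbf F\|.$$

By (d), $v=e^{if}-1-if$ satisfies $\|v\|_X\lesssim\|\mathbf F\|^2$. The Taylor remainder of $I$ is

$$2\operatorname{Re}\big[\,\overline{UT}\;U(Tv)\big]+|U(iTf+Tv)|^2.$$

By (a), (b) and (d), its norm in $X$ is $O(\|\mathbf F\|^2)$.

The integrand of $\mathbf H_2$ has the same two terms, with $U$ replaced by $\partial_iU_t$ or $\partial_jU_t$. The first is handled by the product rule, as above. By (c), the second is $O(\|\mathbf F\|^2)$ in $L^2$ with the weight $r^{12}$. This suffices after the cutoff, because $w_j\lesssim r^{11}$ for bounded $j$. Hence $\|\widetilde{\mathbf H}_2\|\lesssim\|\mathbf F\|^2$.

The estimates are multilinear and the series for $v$ converges absolutely. They therefore also show that $\widetilde{\mathbf H}_2$ has Lipschitz constant $O(\varrho)$ on the ball $\|\mathbf F\|\le\varrho\le1$.

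*The fixed point.* For large $N$, the map

$$\mathbf F\mapsto-\mathbf F_0-\mathbf Z\Theta\mathbf F-\widetilde{\mathbf H}_1-\widetilde{\mathbf H}_2$$

is a contraction of the ball of radius $2\|\mathbf F_0\|$. At its fixed point, (27) vanishes. So the real phases $\varphi_\pm=\psi\pm\phi+f_\pm$, which are even in $x_2$, have the same intensity.

By (c), $f_\pm\in C^m$ and $|\partial^\alpha f_\pm|\lesssim r^{-6}\lesssim W^{-3}$ for $|\alpha|\le m$. Thus $|\partial^\alpha\varphi_\pm|\lesssim W^{-1}$. This gives the pointwise bound, since $1/\mu\ge3/2$. It also gives $\|\varphi_\pm\|_{W^{m,p}}\le M$ for large $N$. Finally,

$$\tfrac12(\varphi_+-\varphi_-)(0)=6N^{-1}+4N^{-1-\vartheta}+O(N^{-2}),$$

which is nonzero for large $N$. □

## 5. Phase Contrast Tomography

Let $f$ be the refractive index contrast of a nonabsorbing object, scaled so that the phase at angle $\theta$ is the parallel beam projection $R_\theta f$. No sign condition is imposed. The detector coordinate $x_1$ is the coordinate $z$ along the rotation axis. We call $f$ *projectable* if it is real, continuous, and satisfies $|f(x,y,z)|\le C(1+|x|+|y|)^{-u}$ for some $u>1$.

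**Proposition 9.** *(i) Let $1\le p\le3/2$, and let $f_1,f_2$ be projectable, with $\sup_\theta\|R_\theta f_i\|_{W^{5,p}}\le M\le M_0$. Then*

$$\|f_1-f_2\|_{L^2(\mathbb R^3)}\le CM^{1-\kappa}\Big(\int_0^\pi\|I(R_\theta f_1)-I(R_\theta f_2)\|_2^2\,d\theta\Big)^{\kappa/2}.$$

*(ii) For $p>3/2$, $m\ge2$ and $M>0$, there are distinct projectable objects $f_\pm$ with $\sup_\theta\|R_\theta f_\pm\|_{W^{m,p}}\le M$ whose intensities agree at every angle.*

*Proof.* (i) In each plane $z=\text{const}$, the Fourier slice theorem [18] holds for almost every angle. This follows by truncating the object and passing to the limit. Plancherel's theorem then gives

$$\|f_1-f_2\|_2^2\lesssim\int_0^\pi\|R_\theta(f_1-f_2)\|_{H^{1/2}}^2\,d\theta.$$

Apply (7) for each $\theta$, and then Hölder's inequality.

(ii) Take $\varphi_\pm$ from Theorem 4, and put $g_\pm(z,v)=v^{-1}\partial_2\varphi_\pm(z,v)$. Since $\varphi_\pm$ is $C^2$ and even in $v$, the function $g_\pm$ is continuous and $O(\langle v\rangle^{-5/2})$. Define

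$$f_\pm(x,y,z)=-\frac1\pi\int_0^\infty g_\pm\big(z,\sqrt{x^2+y^2+\tau^2}\big)\,d\tau.$$

These objects are rotationally symmetric and projectable with $u=3/2$. Polar coordinates in $(y,\tau)$ give Abel's identity

$$R_\theta f_\pm(z,x_2)=-\int_{|x_2|}^\infty v\,g_\pm(z,v)\,dv=\varphi_\pm(z,x_2).$$

So the objects are distinct and their intensities coincide for every $\theta$. □

## 6. Conclusion

For weak, smooth pure phase objects observed on the whole detector plane, the support constraint can be replaced by a bound in $W^{5,p}$ exactly when $p\le3/2$. In this range, the exact phase retrieval problem has the optimal rate $\delta^{(2-p)/(2+p)}$ predicted by the CTF model. Beyond it, the interaction between different zero circles of the CTF produces distinct objects with identical data, in two dimensions and in tomography. We have not determined whether the smallness assumption of Theorem 3 can be removed, how many derivatives it really needs, or whether the tomographic rate of Proposition 9 is optimal.
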